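\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}

\title{Polynomial-Time Training of Log-Linear Generators\\ for Backtracking Search with Many Proofs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Trace-supported losses for theorem proving reward a generator for rediscovering a demonstrated proof. A deployed search can instead succeed through any of exponentially many other proofs, and it can lose its budget in branches that no demonstration visits. We give a polynomial-time training algorithm whose guarantee accounts for both effects. It applies to log-linear generators with an undo action on arbitrary proof trees of depth at most $D$. It needs one demonstration per theorem and the ability to search from its prefixes. The demonstrator is unknown and may have any entropy. Our benchmark, the \emph{covering cost}, is the exact expected search cost when the proof is unique. When the demonstrations are a generator's own search outputs, it is at most that generator's expected cost of finding a proof and walking back to the root. If some generator of norm at most $B$ has covering cost at most $N$, then $O(B^2D^2/\varepsilon)$ demonstrations yield a generator that, with restarts, proves all but an expected $\varepsilon$ fraction of theorems in $O(N)$ expected expansions. The algorithm weights the demonstrated steps at which its own success probability rises. A time-reversal argument shows that these weights can stand in for the demonstrator's unknown probabilities. We also show that exploring only near the demonstrations can be exponentially worse, and that optimizing success at a fixed budget over the same class is NP-hard.
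\end{abstract}

\section{Introduction}

A generator used in Automated Theorem Proving (ATP) is usually trained on finished proofs and then deployed inside a tree search. \citet{ot2026} ask how training should anticipate that search. Their Compute-Aligned Training (CAT) losses model the chance that search rediscovers the demonstrated trace. They identify two effects that such losses omit: search may find a different proof (the \emph{bypass channel}), and it may spend its budget in valid but useless branches (the \emph{trap channel}). They leave open how search at training time should be used to account for these effects.

The bypass channel changes the nature of the problem. If the demonstrator chooses uniformly among $2^m$ proofs, no search with budget $N$ reproduces its choice with probability above $N2^{-m}$. Guarantees about reaching the demonstrated trace are then vacuous, even when the theorem is easy. The training signal is also ambiguous. A demonstrated tactic may be improbable because the generator is missing an essential idea, or because it is one of a million interchangeable moves. The demonstrator's probabilities would tell these cases apart, but a proof library does not record them.

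We show that, for a backtracking search, the verifier can supply the missing information. Run the current search from each prefix of the demonstration and find the steps at which its success probability rises. Then move the generator toward those prefixes and away from the places where search stalls when it misses them. The search is a reversible Markov chain, and its success probability is a bounded martingale. These two facts force the update to point toward \emph{every} generator that covers the demonstrator cheaply. For log-linear generators this gives a polynomial-time algorithm whose deployed cost is within a constant factor of the covering cost.

\subsection{Related Work}

\textbf{Training for Tree Search.} \citet{ot2026} analyze the gradient error of their losses under models of off-trace behavior. \citet{orseau2023} prove that the Levin upper bound on the cost of reaching a given solution is convex for context models, and a recent paper extends this to rerooted search \citep{reroot2026}. \citet{chrestien2023} rank a given plan above the competing frontier nodes. These objectives target particular solutions. \citet{negrinho2018} obtain no-regret guarantees for beam search using an oracle for completion costs. \citet{wei2026} separate reinforcement learning from supervised fine-tuning for tabular policies on one family of graphs. Our guarantee allows arbitrary trees and features, and remains informative when every individual proof is exponentially unlikely to be found.

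\textbf{Learning with Many Correct Answers.} \citet{joshi2025} learn from correct demonstrations when the reward belongs to a small class. \citet{chen2025} study when training produces a model that covers the demonstrator well enough for repeated sampling. Both concern complete responses, without backtracking. Our benchmark is a form of coverage suited to trees, and we make no assumption about the complexity of the verifier.

\textbf{Techniques.} The search is the tree walk of \citet{sinclair1989}, which \citet{rohatgi2025} applied to language models equipped with an approximate value function. Proposition~\ref{prop:cost} uses standard facts about electrical networks \citep{lyons2016}. Our update is a weighted form of contrastive divergence \citep{hinton2002} and resembles perceptron updates for search \citep{daume2005}. Starting rollouts from demonstrated states \citep{salimans2018} and scoring steps by their change in success probability \citep{setlur2024} are established ideas. To our knowledge, the weighting rule, the inequality that justifies it (Lemma~\ref{lem:contrast}), and the resulting guarantee are new.

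\subsection{Contributions}
\begin{itemize}[leftmargin=*,topsep=0pt]
\item \textbf{Efficient Training with Traps and Alternative Proofs.} For log-linear generators with an undo action, we match the covering cost up to an absolute constant in polynomial time (Theorem~\ref{thm:main}). The number of demonstrations is independent of the branching factor, the number of proofs, the demonstrator's entropy, and the search budget.
\item \textbf{Limits of Local Exploration.} A learner that stays within distance $r$ of its demonstrations can need $2^{\Omega(D/(r+3))}$ expansions on instances where ours needs polynomially many. This holds for every loss, architecture, search rule, and sample size (Theorem~\ref{thm:local}).
\item \textbf{Hardness of the Budgeted Objective.} For the same search and generators, the best success probability at a fixed budget is NP-hard to approximate, even when the proof is unique and known (Theorem~\ref{thm:hard}).
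\end{itemize}

\section{A Benchmark for Search with Many Proofs}

This section defines the search and the quantity with which training will compete. Logarithms are natural, and $\log_+y=\max\{0,\log y\}$.

\subsection{Setup}

A theorem is a finite rooted tree of depth at most $D$. The root $o$ is the initial proof state. Every other node $v$ is a sequence of tactics with parent $v^-$, and we also write $v$ for the edge joining it to $v^-$. Each leaf is a \emph{proof} or a \emph{dead end}, such as a rejected tactic or an unfinished attempt at the depth limit. The root is not a leaf. Let $\mathcal T_u$ be the subtree consisting of $u$ and its descendants.

Each theorem comes with an arbitrary distribution $\mu$ over its proofs, the \emph{demonstrator}. Write $\mu(u)$ for the probability that its proof lies in $\mathcal T_u$. A training example is a random theorem together with the path
\[
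\tau=(u_0=o,\,u_1,\ldots,u_L),\qquad u_L\sim\mu .
\]
Examples are independent and identically distributed. The learner never observes $\mu$.

The generator gives the last tactic of $v$ the logit
\[
z_\theta(v)=z_0(v)+\langle\theta,\phi(v)\rangle,\qquad \|\phi(v)\|\le1,\quad\|\theta\|\le B,
\]
where $B\ge1$. The offset $z_0$ and the features $\phi$ are arbitrary and become available once $v^-$ is reached. For example, they may come from a frozen pretrained model. Define the \emph{conductance} $c_\theta(v)$ as the exponential of the sum of the logits on the path to $v$. Then
\begin{equation}\label{eq:linear}
\log c_\theta(v)=\log c_0(v)+\langle\theta,\Phi(v)\rangle,\qquad\|\Phi(v)\|\le D,
\end{equation}
where $\Phi(v)$ is the sum of the features on that path.

\subsection{Search as a Reversible Walk}

At its current node, the search samples from the softmax over the available tactics and one \emph{undo} action of logit zero, which moves to the parent. Undo is unavailable at the root and forced at a dead end. Equivalently, at node $x$ the search crosses an incident edge $v$ with probability $c_\theta(v)/\bar c_\theta(x)$, where $\bar c_\theta(x)$ is the total conductance at $x$. It stops at any proof. An \emph{expansion} is a move to a child and costs one verifier call.

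A \emph{run} with parameter $M$ is this walk with a random time limit: before each move, it times out with probability $p=1/(M+1)$. A run makes at most $M$ moves in expectation. Let
\[
h_\theta(x)=\P(\text{a run from $x$ reaches a proof}).
\]
At deployment we repeat runs from the root until one succeeds. By Wald's identity, this takes at most $M/h_\theta(o)$ expansions in expectation. All traps and all proofs count in this quantity.

\subsection{The Covering Cost}

Let $Z_\theta$ be the total conductance of all edges. Let $Z_\theta(u)$ be the total over the edges $v$ that are not strict descendants of $u$. The \emph{covering cost} of a demonstration is
\begin{equation}\label{eq:cost}
U_\theta(\tau)=\sum_{t=1}^L\mu(u_t)\,\frac{Z_\theta(u_t)}{c_\theta(u_t)} .
\end{equation}
The factor $Z_\theta(u_t)$ charges for traps. The factor $\mu(u_t)$ discounts a prefix that is only one of many the demonstrator could have written.

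\begin{proposition}[Meaning of the Covering Cost]\label{prop:cost}
Consider the walk from $o$ without time-outs, and let $\nu_\theta$ be the law of the proof it returns.
\begin{enumerate}[label=(\roman*),topsep=2pt]
\item If $\mu$ is a point mass, then $U_\theta(\tau)$ is exactly the expected number of expansions needed to reach $u_L$ when all other proofs are treated as dead ends.
\item If $\mu\le C\nu_\theta$, then $U_\theta(\tau)\le C\,T^{\mathrm{rt}}_\theta$ for every demonstration. Here the round-trip cost $T^{\mathrm{rt}}_\theta$ is the expected number of expansions if, after its first proof, the walk continues until it is back at the root, treating proofs as dead ends.
\item If $c_\theta(v)\ge a\,\mu(v)$ for all $v\ne o$ and some $a>0$, then $U_\theta(\tau)\le DZ_\theta/a$.
\end{enumerate}
\end{proposition}

\begin{proof}
Drop the subscript $\theta$. Let $g(x)$ be the expected number of departures from $x$, divided by $\bar c(x)$. It vanishes at proofs. In expectation, edge $v$ is crossed $c(v)g(v^-)$ times downward and $c(v)g(v)$ times upward. The difference is the probability of ending in $\mathcal T_v$, so
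\begin{equation}\label{eq:flow}
g(v^-)-g(v)=\nu(v)/c(v).
\end{equation}

(i) With $u_L$ as the only proof, \eqref{eq:flow} gives $g(x)=\sum_{t:\,x\notin\mathcal T_{u_t}}1/c(u_t)$. Hence $\sum_vc(v)g(v^-)=\sum_tZ(u_t)/c(u_t)$.

(ii) Summing \eqref{eq:flow} along $\tau$ gives $g(o)=\sum_t\nu(u_t)/c(u_t)$, so $U(\tau)\le CZg(o)$. The round trip consists of independent excursions from the root, up to the first that meets a proof. Their expected number is $\bar c(o)g(o)$. Since $\bar c$ is a stationary measure for the unstopped walk, each excursion has $Z/\bar c(o)$ expansions in expectation. Wald's identity gives $T^{\mathrm{rt}}=Zg(o)$.

(iii) Each term of \eqref{eq:cost} is at most $Z/a$.
\end{proof}

In case (i), suppose that every off-trace tactic is rejected, and raise all tactic logits by a common constant tending to infinity. Then $U_\theta(\tau)\to\sum_t1/p_t$, where $p_t$ is the probability of the demonstrated tactic. This is the mean cost in the retry surrogate of \citet{ot2026}. Cases (ii) and (iii) allow a small covering cost even when reproducing $\tau$ takes exponential time.

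\section{Training on Pivotal Steps}

The learner cannot evaluate \eqref{eq:cost}. It does not know $\mu(u_t)$, and $Z_\theta$ is a sum over an exponentially large, mostly unexplored tree. The algorithm estimates neither quantity.

\subsection{The Update}

A \emph{trial} at a node $u\neq o$ is a run from $u^-$ that is also stopped if it enters $u$. If the trial times out at a node $x$, we sample the edge that the walk would have crossed next and call it the \emph{witness}. A witness records where search stalls when it misses $u$.

Given a target cost $N\ge1$ and $\varepsilon\in(0,1)$, set
\[
M=1280N,\quad \delta=\frac1{24D},\quad \eta=\frac1{8D^2},\quad
K=\Big\lceil288D^2\log\frac{486BD^2}{\varepsilon}\Big\rceil,\quad
n=\Big\lceil\frac{128B^2D^2}{\varepsilon}\Big\rceil .
\]
Start from $\theta_1=0$. For $i=1,\ldots,n$, draw an example and perform the following steps with generator $\theta_i$.
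\begin{enumerate}[topsep=2pt]
\item For each $t<L$, let $\hat h(u_t)$ be the success rate of $K$ runs from $u_t$. Set $\hat h(u_L)=1$. If $\hat h(o)>1/4$, skip the example.
\item Compute the weights
\begin{equation}\label{eq:weights}
H_t=\min\Big\{\tfrac12,\ \max_{s\le t}\hat h(u_s)\Big\},\qquad
\hat w(u_t)=\max\{0,\ H_t-H_{t-1}-3\delta\}.
\end{equation}
\item For each $t$ with $\hat w(u_t)>0$, perform up to $K$ fresh trials at $u_t$, and let $v_t$ be the first witness. If some such $t$ yields no witness, skip the example.
\item Let $\theta_{i+1}$ be the projection of $\theta_i+\eta\gamma_i$ onto the ball of radius $B$, where
\[
\gamma_i=\sum_{t:\,\hat w(u_t)>0}\hat w(u_t)\big(\Phi(u_t)-\Phi(v_t)\big).
\]
\end{enumerate}
A skipped example has $\gamma_i=0$ and $\theta_{i+1}=\theta_i$. The output $\hat\theta$ is drawn uniformly from $\theta_1,\ldots,\theta_n$.

As in CAT, each demonstrated step receives a scalar weight. Here the weight is positive only if taking the step makes the theorem measurably easier to finish by \emph{some} proof.

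\subsection{The Guarantee}

\begin{theorem}[Matching the Covering Cost]\label{thm:main}
For every distribution over theorems and demonstrators, and all offsets and features as in Section~2,
\begin{equation}\label{eq:main}
\P\Big(h_{\hat\theta}(o)<\tfrac15\Big)\ \le\ \varepsilon+9\inf_{\|\theta\|\le B}\E\log_+\frac{U_\theta(\tau)}{N}.
\end{equation}
The probability is over training and a fresh theorem. Whenever $h_{\hat\theta}(o)\ge1/5$, the deployed search finds a proof in at most $6400N$ expected expansions. Training uses $n=O(B^2D^2/\varepsilon)$ demonstrations and, in expectation,
\[
O\big(NB^2D^5\varepsilon^{-1}\log(2BD/\varepsilon)\big)
\]
generator samples, verifier calls, and operations on feature vectors.
\end{theorem}

If some generator has $U_\theta(\tau)\le N$ almost surely, the right side is $\varepsilon$. For example, suppose that the demonstrations are the outputs of an unknown teacher in the class whose round-trip cost is at most $N$. The learner then attains cost $O(N)$ without seeing any of the teacher's failed branches or undo moves. More generally, the demonstrator need not belong to the class, and a poorly covered demonstration is charged only for the logarithm of its excess cost.

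\section{Why the Demonstrator's Probabilities Are Not Needed}

Fix a theorem and the current generator, and drop its subscript. For a node $u\ne o$, define:
\begin{itemize}[topsep=2pt,itemsep=0pt]
\item $\Delta(u)=h(u)-h(u^-)$;
\item $\kappa(u)>0$, the probability that a trial at $u$ times out;
\item $q(u,\cdot)$, the law of the witness given a time-out;
\item $O_u$, the set of nodes outside $\mathcal T_u$ that are not proofs;
\item $e_x(u)$, the probability that a run from $x$ enters $u$ if $x\in O_u$, and $0$ otherwise.
\end{itemize}
Call weights $w(u)\ge0$ \emph{admissible} if their sum along every path from the root is at most $1/2$, and
\begin{equation}\label{eq:adm}
w(u)>0\quad\Longrightarrow\quad w(u)\le\Delta(u)\ \text{ and }\ h(u^-)\le\tfrac12 .
\end{equation}

\subsection{Reversing a Stalled Search}

Read backward, a trial that stalls at $v$ is a run that starts at $v$ and finds $u$.

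\begin{lemma}[Time Reversal]\label{lem:reverse}
For all edges $u$ and $v$,
\[
q(u,v)\,\frac{c(u)}{c(v)}=\frac{e_v(u)+e_{v^-}(u)}{M\kappa(u)} .
\]
\end{lemma}

\begin{proof}
For $x,y\in O_u$, let $G(y,x)$ be the expected number of visits to $x$ by a run from $y$ before it times out or leaves $O_u$. Reversing each path gives $\bar c(y)G(y,x)=\bar c(x)G(x,y)$. Summing over the endpoints $x$ of $v$ that lie in $O_u$,
\[
\kappa(u)q(u,v)=\sum_xG(u^-,x)\,p\,\frac{c(v)}{\bar c(x)}
=p\,c(v)\sum_x\frac{G(x,u^-)}{\bar c(u^-)} .
\]
A run from $x\in O_u$ can first enter $u$ only from $u^-$, so $e_x(u)=G(x,u^-)(1-p)c(u)/\bar c(u^-)$. Substitute this and use $p/(1-p)=1/M$.
\end{proof}

The next lemma says that a run finds few heavily weighted steps, wherever it starts and however large $M$ is.

\begin{lemma}[Pivotal Steps Are Rare]\label{lem:rare}
If $w$ is admissible, then for every node $x$,
\[
\sum_{u\ne o}e_x(u)\,\frac{w(u)^2}{\kappa(u)}\le1 .
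\]
\end{lemma}

\begin{proof}
Fix $u$ with $w(u)>0$ and $x\in O_u$. Let $b$ be the probability that a trial at $u$ enters $u$. Let $a$ be the probability that a run from $u$ reaches $u^-$, so that $a=0$ if $u$ is a proof.

A run from $u^-$ fails if it times out before entering $u$, or enters $u$ and fails afterward. Thus $1-h(u^-)=\kappa(u)+b(1-h(u))$. Rearranging in two ways,
\[
\kappa(u)=\Delta(u)+(1-b)\big(1-h(u)\big)=b\,\Delta(u)+(1-b)\big(1-h(u^-)\big).
\]
By \eqref{eq:adm},
\begin{equation}\label{eq:kappa}
\kappa(u)\ge\Delta(u)\ge w(u),\qquad \kappa(u)\ge(1-b)/2 .
\end{equation}

Let $n_x(u)$ be the expected number of moves from $u^-$ to $u$ in a run from $x$. Each such move is followed by another with probability $ab$, so
\[
e_x(u)=n_x(u)(1-ab)\le n_x(u)(1-a)+n_x(u)(1-b).
\]
Because $x\notin\mathcal T_u$, the term $n_x(u)(1-a)$ is the probability that the run ends in $\mathcal T_u$. Together with \eqref{eq:kappa}, this gives
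\[
e_x(u)\frac{w(u)^2}{\kappa(u)}\le w(u)\,\P_x(\text{the run ends in }\mathcal T_u)+2\,n_x(u)\Delta(u)^2 .
\]

Now sum over $u$. The first terms total at most the expected weight of the path from the root to the run's last node, which is at most $1/2$. For the second terms, evaluate $h$ at the current node of the run, with value $0$ after a time-out. This process is a martingale with final value in $\{0,1\}$. Its expected sum of squared increments is therefore $h(x)(1-h(x))\le1/4$. Each move from $u^-$ to $u$ contributes $\Delta(u)^2$, so $\sum_un_x(u)\Delta(u)^2\le1/4$.
\end{proof}

Let $c^\star$ be any other positive conductances on the same tree, with totals $Z^\star$ and $Z^\star(u)$. Define
\[
X(u,v)=\frac{c^\star(v)/c^\star(u)}{c(v)/c(u)} .
\]
A small value means that $c^\star$ prefers $u$ to $v$ much more strongly than the current generator does.

\begin{lemma}[Contrast Bound]\label{lem:contrast}
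If $w$ is admissible, then
\[
\sum_{u\ne o}w(u)^2\,\frac{c^\star(u)}{Z^\star(u)}\sum_vq(u,v)X(u,v)\le\frac5M .
\]
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:reverse}, the term for $u$ equals
\[
\frac{w(u)^2}{M\kappa(u)Z^\star(u)}\sum_vc^\star(v)\big(e_v(u)+e_{v^-}(u)\big).
\]
First consider the nodes with $Z^\star(u)\ge Z^\star/2$. Exchanging the sums and applying Lemma~\ref{lem:rare} at $v$ and $v^-$ bounds their total by $\frac{2}{MZ^\star}\sum_v2c^\star(v)=4/M$.

For each remaining node, the strict descendants carry more than half of $Z^\star$. Any two such nodes therefore share a descendant, so they all lie on one path from the root. If $v$ is a strict descendant of $u$, then $e_v(u)=e_{v^-}(u)=0$. The inner sum is thus at most $2Z^\star(u)$. By \eqref{eq:kappa}, the term for $u$ is at most $2w(u)/M$. These terms total at most $1/M$.
\end{proof}

Lemma~\ref{lem:contrast} does not involve $\mu$. The demonstrator enters only through the Cauchy--Schwarz inequality below, which is why the algorithm need not know it.

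\subsection{Proof of Theorem~\ref{thm:main}}

Fix $\theta^\star$ with $\|\theta^\star\|\le B$ and put $c^\star=c_{\theta^\star}$. Consider round $i$. Until the last step of the proof, condition on $\theta_i$ and on the theorem with its demonstrator $\mu$, but not on $\tau$. Let $\ell=\E_\tau\log_+(U_{\theta^\star}(\tau)/N)$.

\paragraph{Step 1: admissible weights.}
For the analysis, draw in advance an estimate $\hat h(x)$ at every node and an infinite sequence of trials at every $u\ne o$, independently of each other and of $\tau$. The algorithm reads the ones it needs. Let $v(u)\sim q(u,\cdot)$ be the first witness at $u$. Formula \eqref{eq:weights} defines $\hat w(u)$ at every node, using only the estimates on the path to $u$.

Let $A$ be the event $\hat h(o)\le1/4$. Call an estimate accurate if its error is at most $\delta$. Set $w(u)=\hat w(u)$ if $A$ holds and all estimates on the path to $u$ are accurate, and set $w(u)=0$ otherwise.

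Path sums of $\hat w$, and hence of $w$, are at most $1/2$ by telescoping. Suppose that $w(u)>0$ and $u$ has depth $t$. Then $H_{t-1}<1/2-3\delta$, so $H_{t-1}\ge\hat h(u^-)$ and $h(u^-)<1/2$. The running maximum increases at $u$, so $H_t\le\hat h(u)$. Consequently
\begin{equation}\label{eq:margin}
w(u)\le\hat h(u)-\hat h(u^-)-3\delta\le\Delta(u)-\delta .
\end{equation}
Thus $w$ is admissible for every value of the estimates.

\paragraph{Step 2: sampling errors.}
Let $F$ be the event that an estimate on $\tau$ is inaccurate, or that some $u_t$ with $w(u_t)>0$ has no time-out in its first $K$ trials. By \eqref{eq:kappa} and \eqref{eq:margin}, such a node has $\kappa(u_t)\ge\delta$. Hoeffding's inequality gives
\[
\P(F)\le2De^{-2K\delta^2}+De^{-K\delta}\le3De^{-2K\delta^2}\le\beta:=\frac{\varepsilon}{162BD}.
\]
Define
\[
\tilde\gamma=\sum_tw(u_t)\big(\Phi(u_t)-\Phi(v(u_t))\big),\qquad W=\sum_tw(u_t)\le\tfrac12 .
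\]
Both $\gamma_i$ and $\tilde\gamma$ have norm at most $D$ and vanish outside $A$. They agree outside $F$. On $A\setminus F$ we have $W\ge H_L-H_0-3\delta D\ge1/8$. Therefore $\E W\ge(\P(A)-\beta)/8$.

\paragraph{Step 3: the update points toward $\theta^\star$.}
Let $\xi(u)=\mu(u)Z^\star(u)/c^\star(u)$, and let $S(u)$ be the sum of $\xi$ along the path to $u$. Then $S(u_L)=U_{\theta^\star}(\tau)$. Put $\lambda(u)=\sqrt{N/\max\{N,S(u)\}}$. Comparison with an integral gives
\[
\sum_t\lambda(u_t)^2\xi(u_t)\le\int_0^{S(u_L)}\min\{1,N/s\}\,ds\le N+N\log_+\frac{U_{\theta^\star}(\tau)}N .
\]
Averaging over $\tau$ yields $\sum_u\mu(u)^2\lambda(u)^2Z^\star(u)/c^\star(u)\le N(1+\ell)$.

Write $X_t=X(u_t,v(u_t))$. Conditional on the estimates, $u$ lies on $\tau$ with probability $\mu(u)$, and independently $v(u)\sim q(u,\cdot)$. Jensen's inequality, the Cauchy--Schwarz inequality and Lemma~\ref{lem:contrast} give
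\begin{align}
\E\Big[\sum_tw(u_t)\lambda(u_t)\sqrt{X_t}\ \Big|\ \hat h\Big]
&\le\sum_u\mu(u)\lambda(u)\,w(u)\Big(\sum_vq(u,v)X(u,v)\Big)^{1/2}\notag\\
&\le\mathbf 1_A\sqrt{N(1+\ell)}\,\sqrt{5/M}
\ \le\ \mathbf 1_A\Big(\frac1{16}+\frac\ell{32}\Big).\label{eq:cs}
\end{align}

By \eqref{eq:linear}, $\langle\theta^\star-\theta_i,\Phi(u)-\Phi(v)\rangle=-\log X(u,v)$. Applying $\log y\le y-1$ with $y=\lambda(u_t)\sqrt{X_t}$,
\[
-\log X_t\ \ge\ 2+2\log\lambda(u_t)-2\lambda(u_t)\sqrt{X_t}
\ \ge\ 2-\log_+\frac{U_{\theta^\star}(\tau)}N-2\lambda(u_t)\sqrt{X_t}.
\]
Multiply by $w(u_t)$, sum over $t$, and take expectations. By \eqref{eq:cs} and the bounds on $W$,
\[
\E\langle\theta^\star-\theta_i,\tilde\gamma\rangle
\ge\frac{\P(A)-\beta}4-\frac\ell2-\frac{\P(A)}8-\frac\ell{16}.
\]
Replacing $\tilde\gamma$ by $\gamma_i$ changes the left side by at most $4BD\beta$. Hence
\begin{equation}\label{eq:progress}
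\E\langle\theta^\star-\theta_i,\gamma_i\rangle\ge\frac{\P(A)}8-\frac{9\ell}{16}-5BD\beta .
\end{equation}

\paragraph{Step 4: summing over rounds.}
Remove the conditioning and write $A_i$ for the event $A$ in round $i$. We use the standard potential argument for projected gradient steps \citep{zinkevich2003}. Projection does not increase the distance to $\theta^\star$, so
\[
\|\theta_{i+1}-\theta^\star\|^2\le\|\theta_i-\theta^\star\|^2-2\eta\langle\theta^\star-\theta_i,\gamma_i\rangle+\eta^2D^2\mathbf 1_{A_i}.
\]
Telescoping gives $\sum_i\E\langle\theta^\star-\theta_i,\gamma_i\rangle\le4B^2D^2+\frac1{16}\sum_i\P(A_i)$. Combined with \eqref{eq:progress},
\[
\frac1n\sum_i\P(A_i)\le\frac{64B^2D^2}n+9\,\E\ell+80BD\beta .
\]
If $h_{\theta_i}(o)<1/5$ and the root estimate is accurate, then $A_i$ holds, since $1/5+1/24<1/4$. The $i$th theorem is independent of $\theta_i$, so it can play the role of a fresh theorem. Therefore
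\[
\P\big(h_{\hat\theta}(o)<\tfrac15\big)\le\frac{64B^2D^2}n+81BD\beta+9\,\E\ell\le\varepsilon+9\,\E\ell .
\]
Taking the infimum over $\theta^\star$ proves \eqref{eq:main}. When $h_{\hat\theta}(o)\ge1/5$, the expected deployed cost is at most $5M=6400N$. Each round uses at most $2DK$ runs and trials, each with at most $M$ expected moves, and $O(D^2)$ vector operations. This gives the stated training cost.\qed

\section{Limits of Search-Aligned Training}

Theorem~\ref{thm:main} searches far from the demonstration, and it competes with the covering cost. This section examines a natural alternative to each choice. The proofs are in the appendix.

\subsection{Can Training Stay Near the Trace?}

\citet{ot2026} suggest one-step deviations and local trees as intermediate forms of training-time search. Call a learner \emph{$r$-local} if it observes only the nodes within distance $r$ of its demonstrated paths, their verdicts, and the offsets and features of their children. Training with cross-entropy, search-aware CAT, or their uniform-allocation loss is $0$-local.

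\begin{theorem}[Local Exploration Is Insufficient]\label{thm:local}
Let $m\ge2$, $r\ge0$ and $D=m(r+3)$. There is a finite family of distributions over theorems of depth $D$, with features in $\mathbb R^{m^3}$, such that:
\begin{enumerate}[label=(\roman*),topsep=2pt]
\item Each distribution has a generator with $\|\theta\|=\sqrt m\log m$ and $\E\,U_\theta(\tau)\le15D^2$.
\item Take any $r$-local learner with any number of demonstrations, followed by any search that makes at most $N'$ verifier calls on a fresh theorem. On some distribution in the family, its success probability is at most $N'2^{-m}$.
\end{enumerate}
\end{theorem}

Since $\log_+y\le y$, Theorem~\ref{thm:main} with $N=135D^2/\varepsilon$ solves all but an expected $2\varepsilon$ fraction of these theorems at polynomial cost.

\subsection{Can the Benchmark Be Success at a Fixed Budget?}

\begin{theorem}[Hardness of the Budgeted Objective]\label{thm:hard}
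Suppose we are given an explicit tree with a unique proof of length $L$, its offsets and features, and an integer $k\ge3$ in unary. For the walk without time-outs, it is NP-hard to distinguish between the following cases:
\begin{enumerate}[label=(\alph*),topsep=2pt]
\item Some $\theta$ of polynomially bounded norm finds the proof within $24L$ expansions with probability at least $1/2$.
\item Every $\theta$ finds the proof within $2^k$ expansions with probability at most $2^{1-k}$.
\end{enumerate}
\end{theorem}

Thus, unless $\mathrm{NP}\subseteq\mathrm{BPP}$, assumption (a) alone does not allow a polynomial-time learner to output a parameter $\theta$ with $h_\theta(o)\ge1/5$ for polynomial $M$. A guarantee like Theorem~\ref{thm:main} needs a stronger hypothesis than success at a fixed budget.

\section{Conclusion}

For log-linear generators with an undo action, training can account for traps and alternative proofs together, in polynomial time. It needs no model of off-trace excursions and no access to the demonstrator's probabilities. Changes in the current search's success probability identify the demonstrated steps that matter, and stalled runs identify what to move away from. The resulting generator matches the covering cost up to a constant factor, even when no search could efficiently reproduce the demonstrations.

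\paragraph{Limitations and Future Work.}
The result concerns one backtracking search, and does not cover best-first search or Monte Carlo Tree Search. With many proofs, the covering cost can be much larger than a generator's one-way search time. We have not shown that it is the best tractable benchmark. The bound \eqref{eq:main} is uninformative when every generator covers a large share of the demonstrations poorly. We have not optimized the constants or the power of $D$, and we report no experiments. Lemmas~\ref{lem:reverse}--\ref{lem:contrast} hold for arbitrary logits, and linearity is used only to turn them into a convergent update. Testing the same weights with full fine-tuning is a natural next step.

\begin{thebibliography}{99}\small
\bibitem[arXiv:2612.27053(2026)]{reroot2026} Search-and-learn faster by rerooting Levin tree search. arXiv:2612.27053, 2026.
\bibitem[Chen et~al.(2025)]{chen2025} F.~Chen, A.~Huang, N.~Golowich, S.~Malladi, A.~Block, J.~Ash, A.~Krishnamurthy, and D.~Foster. The coverage principle: How pre-training enables post-training. arXiv:2510.15020, 2025.
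\bibitem[Chrestien et~al.(2023)]{chrestien2023} L.~Chrestien, T.~Pevn\'y, S.~Edelkamp, and A.~Komenda. Optimize planning heuristics to rank, not to estimate cost-to-goal. arXiv:2310.19463, 2023.
\bibitem[Daum\'e and Marcu(2005)]{daume2005} H.~Daum\'e III and D.~Marcu. Learning as search optimization: Approximate large margin methods for structured prediction. \emph{ICML}, 2005.
\bibitem[Hinton(2002)]{hinton2002} G.~Hinton. Training products of experts by minimizing contrastive divergence. \emph{Neural Computation}, 14(8), 2002.
\bibitem[Joshi et~al.(2025)]{joshi2025} N.~Joshi, G.~Li, S.~Bhandari, S.~Kasiviswanathan, C.~Ma, and N.~Srebro. Learning to answer from correct demonstrations. arXiv:2510.15464, 2025.
\bibitem[Lyons and Peres(2016)]{lyons2016} R.~Lyons and Y.~Peres. \emph{Probability on Trees and Networks}. Cambridge University Press, 2016.
\bibitem[Negrinho et~al.(2018)]{negrinho2018} R.~Negrinho, M.~Gormley, and G.~Gordon. Learning beam search policies via imitation learning. \emph{NeurIPS}, 2018.
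\bibitem[Orseau et~al.(2023)]{orseau2023} L.~Orseau, M.~Hutter, and L.~Lelis. Levin tree search with context models. \emph{IJCAI}, 2023.
\bibitem[Ousherovitch and Tewari(2026)]{ot2026} A.~Ousherovitch and A.~Tewari. Direct optimization of generators for search in automated theorem proving. arXiv:2609.25575, 2026.
\bibitem[Rohatgi et~al.(2025)]{rohatgi2025} D.~Rohatgi, A.~Shetty, D.~Saless, Y.~Li, A.~Moitra, A.~Risteski, and D.~Foster. Taming imperfect process verifiers: A sampling perspective on backtracking. arXiv:2510.03149, 2025.
\bibitem[Salimans and Chen(2018)]{salimans2018} T.~Salimans and R.~Chen. Learning Montezuma's Revenge from a single demonstration. arXiv:1812.03381, 2018.
\bibitem[Setlur et~al.(2024)]{setlur2024} A.~Setlur et~al. Rewarding progress: Scaling automated process verifiers for LLM reasoning. arXiv:2410.08146, 2024.
\bibitem[Sinclair and Jerrum(1989)]{sinclair1989} A.~Sinclair and M.~Jerrum. Approximate counting, uniform generation and rapidly mixing Markov chains. \emph{Information and Computation}, 82(1), 1989.
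\bibitem[Wei and Kim(2026)]{wei2026} S.~Wei and J.~Kim. Provable benefits of RLVR over SFT for reasoning models: Learning to backtrack efficiently. arXiv:2606.22938, 2026.
\bibitem[Zinkevich(2003)]{zinkevich2003} M.~Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. \emph{ICML}, 2003.
\end{thebibliography}

\appendix

\section{Local Exploration: Proof of Theorem~\ref{thm:local}}

\paragraph{Construction.}
The family is indexed by a secret $s\in\{1,\ldots,m^2\}^m$. A theorem is determined by independent uniform vectors $\sigma\in\{0,1\}^m$ and $\alpha\in\{1,\ldots,m^2\}^m$.

Every path from the root passes through $m$ blocks and then $m$ binary levels. A block is a fork into two chains, indexed by $0$ and $1$, with $r+2$ edges each. In block $j$, the last edge of chain $\sigma_j$ has the basis vector $\mathbf e_{j,\alpha_j}$ as its feature, and the last edge of the other chain has $\mathbf e_{j,s_j}$. This holds whatever choices were made in earlier blocks. All other features are zero. Offsets are $0$ in the blocks and $-\log2$ in the final binary levels.

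A leaf is a proof exactly when its fork choices equal $\sigma$. The demonstrator is uniform over the $2^m$ proofs.

\paragraph{Proof of (i).}
Take $\theta=-(\log m)\sum_j\mathbf e_{j,s_j}$. In each block, one chain multiplies conductance by $1/m$ and the other by at most $1$. The total conductance at any depth is therefore at most $2(1+1/m)^m\le2e$, so $Z_\theta\le2eD$.

Let $J$ count the indices with $\alpha_j=s_j$. On every demonstration, $\mu(u_t)/c_\theta(u_t)\le m^J$, because the factors of $1/2$ in the final levels cancel. Moreover $\E\,m^J=(1+(m-1)/m^2)^m\le e$. Hence $\E\,U_\theta(\tau)\le2e^2D^2\le15D^2$.

\paragraph{Proof of (ii).}
Draw $s$ uniformly. Every node whose feature is defined through $s$ is at distance at least $r+2$ from the demonstrated path. The observations of an $r$-local learner are therefore independent of $s$.

On a fresh theorem, reveal all features to the search. For every value of $\sigma$, the ordered pairs of labels in the $m$ blocks are independent and uniform. Thus $\sigma$ remains uniform given the training data and these features. Only the verdicts at leaves carry further information, and each tests one candidate for $\sigma$. So $N'$ calls succeed with probability at most $N'2^{-m}$. This bound holds on average over $s$, and hence for some $s$.\qed

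\section{The Budgeted Objective: Proof of Theorem~\ref{thm:hard}}

We use the series law for reversible walks \citep[Chapter~2]{lyons2016}. For hitting probabilities, an unbranched path with conductances $c_1,\ldots,c_j$ acts as a single edge of conductance $(\sum_i1/c_i)^{-1}$.

\paragraph{Construction.}
Take a 3-CNF formula with $d$ variables and $m$ clauses. Set $k=d+m+3$, $Q=52km$ and $L=13Qkm$. The proof is a path $u_0,\ldots,u_L$ with $c(u_t)=2^t$. Assign a clause to each $t<L$, using each clause $13Qk$ times. At $u_t$, attach a chain of five nodes, the last a dead end, with conductances
\[
2^t\cdot\big(1,\ 1/\rho_1,\ 1/\rho_2,\ 1/\rho_3,\ 2^{2k+1}\big).
\]
Here $\rho_j=Qe^{\theta_i/2}$ if the $j$th literal of the clause is variable $i$, and $\rho_j=Qe^{-\theta_i/2}$ if it is its negation. Logits are logarithms of ratios of consecutive conductances. They are affine in $\theta\in\mathbb R^d$, with features of norm at most $1$. The offsets are logarithms of rationals of polynomial bit length, and are specified by those rationals.

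\paragraph{Satisfiable formulas.}
Set $\theta_i=\pm2\log Q$ according to a satisfying assignment. True literals have $\rho_j=Q^2$ and false literals have $\rho_j=1$. Cut each chain by making the node of its first true literal a dead end.

In the cut tree, \eqref{eq:flow} gives $g\le2^{-t}$ at $u_t$ and throughout its chain. In expectation, each proof node is therefore expanded at most twice, each remaining chain node at most once, and each cut node at most $Q^{-2}$ times. The expected total is at most $6L$, so the cost exceeds $24L$ with probability at most $1/4$. A cut node is expanded with probability at most $L/Q^2=1/4$, and until then the walks on the two trees agree. This proves (a).

\paragraph{Unsatisfiable formulas.}
Given any $\theta$, declare variable $i$ true when $\theta_i>0$. Some clause has three false literals, each with $\rho_j\le Q$. For that clause, $\rho=1+\rho_1+\rho_2+\rho_3$ lies in $[1,4Q]$.

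Suppose the walk first arrives at a node $u_t$ carrying this clause. It reaches the fourth node of the chain before any other node of the proof with probability at least
\[
\frac{1/\rho}{1/\rho+3}\ge\frac1{13Q}.
\]
There are $13Qk$ such nodes on the proof. By the strong Markov property, the walk finishes without reaching any of their fourth nodes with probability at most $e^{-k}$.

From such a fourth node, the walk returns to $u_t$ before its next expansion of the fifth node with probability $(1/\rho)/(1/\rho+2^{2k+1})\le2^{-2k-1}$. It therefore returns within $2^k$ expansions with probability at most $(2^k+1)2^{-2k-1}\le2^{-k}$. Applying this at the first such node reached, and adding the two bounds, proves (b).

Finally, in case (b) Markov's inequality gives $h_\theta(o)\le(2+M)2^{-k}$ for every $\theta$. For polynomial $M$, simulating runs of a learner's output would thus distinguish the two cases. This gives the consequence stated after the theorem.\qed

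\end{document}
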